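\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bS}{\mathbb S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ind}{\mathbf 1}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\CS}{\mathrm{CS}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title[The information in a median restriction]{The Information in a Median Restriction\\ under Two-Way Dependence}
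\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In Manski's binary response model with two-way clustering, maximum score
converges at the square root of the number $n$ of clusters when its
cluster-level variance is non-degenerate \citep{CR}. We determine the best that
any procedure can do. Consider tests that are valid under the median
restriction and a bound on conditional densities. At every sufficiently regular
law, their asymptotic power envelope is given by a convex programme with a
quadratic cost for the clusters and a cubic cost for the cells. The formula has
the exact constant and holds uniformly, whether the cluster-level variance is
fixed, small, singular or zero. A feasible test attains it without knowledge of
the law, and one estimator attains the local minimax rate in all directions.
The rate $n^{1/2}$ is optimal only under a range condition, which fails
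generically. Otherwise the median restriction alone gives a faster rate than
maximum score, and every power of $n$ from $n^{1/2}$ to $n^{2/3}$ is the optimal
rate at some law.
\end{abstract}

\maketitle

\section{Introduction}

The binary response model of \citet{M75,M85} restricts only the conditional
median of the error. With $N$ independent observations this restriction carries
no Fisher information \citep{C86}, and maximum score converges at the rate
$N^{1/3}$ \citep{KP}. \citet{CR} found that clustering changes the picture. In
an array with about $n$ rows and $n$ columns, the error of maximum score is the
sum of a Gaussian term, normally of order $n^{-1/2}$, and a cube-root term of
order $n^{-2/3}$. When the Gaussian term is non-degenerate, maximum score is
therefore as fast as probit. This describes one estimator. It leaves open the
question that Chamberlain asked of independent data: how much information does
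the restriction contain?

This paper answers that question for two-way dependence. Fix the true law, with
coefficient $\theta_0$, and a false value $\theta_0+\delta$. We can make the
false value satisfy the median restriction by reweighting the population of rows,
reweighting the population of columns, and then altering the cells wherever the
regression function still has the wrong sign. The first two changes have a
quadratic statistical cost. The third has a cubic cost, because the region to be
repaired is as thin as the error on it is small. Let $J_n(\delta)$ be the least
total cost, defined in \eqref{eq:J}. We show that no valid test rejects the false
value with asymptotic probability above
$\Phi\{J_n(\delta)^{1/2}-\Phi^{-1}(1-\alpha)\}$ (Theorem~\ref{thm:bound}), and
that a feasible test has exactly this power (Theorem~\ref{thm:attain}). Its size
is controlled over a model that imposes no smoothness, identification or
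non-degeneracy. The same construction gives a confidence set that excludes every
value which can be excluded consistently, and an estimator with the local minimax
rate for every linear functional (Corollary~\ref{cor:minimax}).

The formula shows that $n^{1/2}$ is in general not the benchmark. The median
restriction supplies one moment condition at each point of the separating
hyperplane, and maximum score combines these with fixed instruments. Other
instruments can cancel the cluster shocks, fully or in part, while remaining
sensitive to $\theta$. The rate $n^{1/2}$ is optimal only if the derivative of the
moment conditions lies in the reproducing kernel Hilbert space of the cluster
effects. In that case we obtain a finite information matrix and an efficient
estimator. The condition fails generically, and our estimator is then strictly
faster than $n^{1/2}$ (Theorem~\ref{thm:rates}). Every rate $n^\kappa$ with
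$\kappa\in[1/2,2/3]$ is optimal at some law where maximum score converges
at $n^{1/2}$ (Proposition~\ref{prop:every}).

For independent data, \citet{H92,H93} obtains the optimal rates under smoothness
assumptions, \citet{MBR} give minimax bounds in growing dimension, and
\citet{LLSW} obtain the parametric rate under further restrictions. Our tests
use the sign inequalities that \citet{RU} use for finite-sample inference, and,
like the confidence sets of \citet{TK}, they split the sample. Deriving an
optimal test from a closest law in the null is the method of \citet{D94} and
\citet{AK} for Gaussian regression, and measuring the difficulty separately at
each law follows \citet{CL}. The Hilbert space norm in Theorem~\ref{thm:rates}
is the counterpart of the one that \citet{CF} obtain for a continuum of moment
conditions. For two-way arrays, \citet{Me}, \citet{DDG} and \citet{HLSW} study
inference on means and GMM parameters under degeneracy, and \citet{GNP} give
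minimax rates for dyadic non-parametric regression. The closest work is that of
\citet{CR}, from which we take the sampling model and the role of conditional
densities. Their bootstrap intervals are conservative when the cube-root term
matters, and they do not consider lower bounds.

\subsection*{Notation}
The array has $N_1$ rows and $N_2$ columns, $N:=N_1N_2$ and
$n:=N_1\wedge N_2\to\infty$, with $N_1/N_2$ bounded away from zero and infinity.
A prime denotes transposition and $|\cdot|$ the Euclidean norm. For functions on
Euclidean sets, $\|\cdot\|_p$ is the Lebesgue $L_p$ norm. For a function of a
cluster shock, $\|\cdot\|$ is the $L_2$ norm under the law of that shock. Inner
products of both kinds are written $\langle\cdot,\cdot\rangle$. The $C^\nu$ norm
is the largest supremum of a partial derivative of order at most $\nu$. We write
$\Phi$ for the standard normal distribution function,
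$c_\alpha:=\Phi^{-1}(1-\alpha)$ with $\alpha\in(0,1/2)$, and $\leadsto$ for weak
convergence. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend neither on
$n$ nor on the law, within the classes defined below.

\section{The Power Envelope under Two-Way Dependence}\label{sec:bound}

\subsection{Sampling and the model}

We observe $W_{ij}=(Y_{ij},X_{ij})$ for $i\le N_1$ and $j\le N_2$. The row shocks
$U_{1,i}$ are i.i.d., the column shocks $U_{2,j}$ are i.i.d., and the two families
are independent and unobserved. Given all shocks, the $W_{ij}$ are independent,
and $W_{ij}$ is drawn from a fixed Markov kernel at $(U_{1,i},U_{2,j})$. These are
the separately exchangeable, dissociated arrays \citep{A81}. A law $P$ specifies
the two shock distributions and the kernel. We write $W=(Y,X)$ and $U=(U_1,U_2)$
for a generic cell and its shocks.

The outcome $Y$ takes values in $\{-1,1\}$, and $X=(V,Z)\in\R\times\cZ$ with
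$\cZ=[0,1]^q$. The coefficient of $V$ is normalised to one, and the index is
\[
 S_\theta:=V-p(Z)'\theta,\qquad\theta\in\Theta.
\]
Here $\Theta\subset\R^d$ is compact and $p$ is a known vector of $d$ linearly
independent affine functions, such as $p(z)=z$ or $p(z)=(1,z')'$. Fix
$\bar C<\infty$, and let $\cP(\theta)$ be the set of laws that satisfy the
following.

\begin{assumption}[Model]\label{as:model}\hfill
\begin{enumerate}[(i)]
\item $S_\theta\,\E[Y\mid X]\ge0$ almost surely.
\item For $k=1,2$, the law of $X$ given $U_k$ has a Lebesgue density bounded by
$\bar C$.
\end{enumerate}
\end{assumption}

Given (ii), condition (i) holds if and only if we can write
$Y=2\ind\{S_\theta\ge\epsilon\}-1$ with $\mathrm{Med}[\epsilon\mid X]=0$.
Condition (ii) says that no single cluster pins down the covariates. It is a
version, without differentiability, of the condition behind the smoothing in
\citet{CR}. Remark~\ref{rem:density} shows why it is needed.

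Size is always measured over the whole of $\cP(\theta)$. Power is measured at
laws that are smooth and identify $\theta$. Let
$R:=1+\sup_{\Theta\times\cZ}|p(z)'\theta|$ and $\cX:=[-R,R]\times\cZ$. Fix
$c_0\in(0,1]$, $C_0<\bar C$ and an integer $\nu\ge2$ with $4\nu>q+1$; thus
$\nu=2$ suffices for $q\le6$. Let $\cR(\theta_0)$ be the set of
$P\in\cP(\theta_0)$ that satisfy the following.

\begin{assumption}[Regular laws]\label{as:regular}\hfill
\begin{enumerate}[(i)]
\item Given $U=u$, $X$ has a density $f(x\mid u)\le C_0$. The functions
$f(\cdot\mid u)$ and
\[
 G(x\mid u):=f(x\mid u)\,\E[Y\mid X=x,U=u]
\]
have $C^\nu(\cX)$ norms at most $C_0$ for every $u$.
\item The density $f$ of $X$ is at least $c_0$ on $\cX$, and
$|\E[Y\mid X]|\ge c_0(1\wedge|S_{\theta_0}|)$ almost surely.
\end{enumerate}
\end{assumption}

No lower bound is placed on the effect of the shocks. A sequence of regular laws
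may be non-degenerate, nearly degenerate or degenerate in the sense of
\citet{CR}, and may behave differently in different directions.

\subsection{The information function}

Fix $P\in\cR(\theta_0)$. Put $G_k(x\mid u):=\E[G(x\mid U)\mid U_k=u]$ and
$G(x):=\E[G(x\mid U)]$, and parametrise the hyperplane $\{S_\theta=0\}$ by
$x_\theta(z):=(p(z)'\theta,z)$. The bound depends on $P$ through the shock
distributions and
\[
 f_0(z):=f(x_{\theta_0}(z)),\qquad
 \gamma(z):=\partial_vG(x_{\theta_0}(z)),\qquad
 g_k(z,u):=G_k(x_{\theta_0}(z)\mid u).
\]
The assumptions give $\E[g_k(z,U_k)]=G(x_{\theta_0}(z))=0$ and
\begin{equation}\label{eq:bounds}
 c_0^2\le f_0,\gamma\le C_0,\qquad |g_k|\le C_0.
\end{equation}
The derivative of $\theta\mapsto G(x_\theta(z))$ at $\theta_0$ is
$D(z):=\gamma(z)p(z)$. Multiplying the density of $U_k$ by $1+h$ changes $G$ on
the hyperplane by
\[
 T_kh(z):=\E[g_k(z,U_k)h(U_k)],\qquad\text{with adjoint}\qquad
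 T_k^*a(u):=\int a(z)g_k(z,u)\dd z.
\]
Define the information function
\begin{equation}\label{eq:J}
 J_n(\delta):=\min_{h_1,h_2}\Bigl\{N_1\|h_1\|^2+N_2\|h_2\|^2
 +N\int_\cZ\frac{|D'\delta+T_1h_1+T_2h_2|^3}{3\gamma f_0}\dd z\Bigr\},
 \qquad\delta\in\R^d.
\end{equation}

\begin{theorem}[Power envelope]\label{thm:bound}
Let $\theta_{0,n},\theta_n\in\Theta$ and $P_n\in\cR(\theta_{0,n})$, and let $J_n$
be computed at $P_n$. If the tests $\varphi_n$ satisfy
$\limsup_n\sup_{Q\in\cP(\theta_n)}\E_Q\varphi_n\le\alpha$, then
\[
 \E_{P_n}\varphi_n\le
 \Phi\bigl\{J_n(\theta_n-\theta_{0,n})^{1/2}-c_\alpha\bigr\}+o(1).
\]
\end{theorem}

Theorem~\ref{thm:bound} is proven in Section~\ref{app:bound}. The proof builds
a law that satisfies the median restriction at $\theta_n$ exactly, and whose
log-likelihood ratio with respect to $P_n$, with the shocks treated as observed,
is asymptotically $N(-J_n/2,J_n)$.

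The dual of \eqref{eq:J} indicates how to attain the bound. A \emph{weight} is a
bounded measurable function $w(s,z)$ on $\R\times\cZ$ with bounded support. It is
\emph{admissible} if $s\,w(s,z)\ge0$, in which case
\begin{equation}\label{eq:ineq}
 \E_Q[Yw(S_\theta,Z)]\ge0\qquad\text{for every }Q\in\cP(\theta).
\end{equation}
With $a_w(z):=\int w(s,z)\dd s$, put
\[
 \mu(w,\delta):=N\iint(\gamma s+D'\delta)\,w\dd s\dd z,\qquad
 \tau(w)^2:=\sum_{k=1}^2\frac{N^2}{N_k}\|T_k^*a_w\|^2+N\iint f_0w^2\dd s\dd z.
\]
For weights concentrated near $s=0$, these approximate the mean and the variance
under $P$ of $\sum_{i,j}Y_{ij}w(S_{\theta_0+\delta,ij},Z_{ij})$.

\begin{lemma}[Duality]\label{lem:dual}
The minimiser $(h_1,h_2)$ in \eqref{eq:J} exists and is unique. The function
$J_n$ is even, strictly convex and differentiable, and
$t^2J_n(\delta)\le J_n(t\delta)\le t^3J_n(\delta)$ for $t\ge1$. Write
$J=J_n(\delta)$ and
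\[
 r:=D'\delta+T_1h_1+T_2h_2,\qquad J^c:=N\int\frac{|r|^3}{3\gamma f_0},\qquad
 w_\delta(s,z):=-\frac{r+\gamma s}{f_0}\,\ind\{s(r+\gamma s)<0\}.
\]
\begin{enumerate}[(a)]
\item $N_kh_k=NT_k^*a_{w_\delta}$ and
$\nabla J_n(\delta)=-2N\langle a_{w_\delta},D\rangle$.
\item $w_\delta$ is admissible, $\tau(w_\delta)^2=J=-\mu(w_\delta,\delta)$, and
$\mu(w_\delta,\bar\delta)=\{J^c-\nabla J_n(\delta)'\bar\delta\}/2$ for all
$\bar\delta$.
\item $-\mu(w,\delta)\le\tau(w)J^{1/2}$ for every admissible $w$.
\item $J\lesssim N|\delta|^3$ and
$|\delta|+\|r\|_\infty\lesssim(J/n)^{1/2}+(J/N)^{1/3}$. Moreover,
$\|r\|_3\lesssim(J/N)^{1/3}$, $\|w_\delta\|_2\lesssim(J/N)^{1/2}$,
$\|w_\delta\|_1\lesssim(J/N)^{2/3}$ and
$\|w_\delta\|_\infty\lesssim\|r\|_\infty$, and $w_\delta$ vanishes unless
$|s|\lesssim\|r\|_\infty$.
\end{enumerate}
These statements use only \eqref{eq:bounds}.
\end{lemma}

The optimal weight is a one-sided triangular kernel in the index. Its side and
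its width are set by $r(z)$ and vary along the hyperplane.

\begin{remark}[The density bound]\label{rem:density}
Without Assumption~\ref{as:model}(ii), no valid test could detect
$|\delta|=o(n^{-1/2})$ at any regular law. Let $\theta=\theta_0+\delta$,
$A:=\{x:S_\theta G<0\}$ and $m:=\int_A|G|\lesssim|\delta|^2$. Replace each row,
with probability $m/(1+m)$, by one in which $X$ has density $|G|\ind_A/m$ and
$Y=\sgn S_\theta$. This turns $G$ into $G\ind_{A^c}/(1+m)$, so the median
restriction holds at $\theta$. The probability that any row is replaced is at
most $N_1m\to0$. $\lozenge$
\end{remark}

\section{Attaining the Bound}\label{sec:attain}

\subsection{The tests, the confidence set and the estimator}

Let $n_0:=\lfloor n/\log n\rfloor$. The first $n_0$ rows crossed with the first
$n_0$ columns form the pilot block. The remaining rows crossed with the remaining
columns form the main block. The two blocks are independent. The procedures
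use $c_0$, $C_0$ and $\nu$, but their validity does not require the data to
satisfy Assumption~\ref{as:regular}.

\emph{Pilot estimates.}
Let $\tilde\theta$ minimise, over an $n^{-1}$-net of $\Theta$ with $O(n^d)$
points, the norm of the pilot average of
\[
 \tfrac12n^{1/2}\,Yp(Z)\ind\{|S_\theta|\le n^{-1/2}\}.
\]
Partition $\cX$ into congruent boxes with sides of order $b$, and let $K_b$ be the
kernel of the $L_2(\cX)$ projection onto piecewise polynomials of degree less than
$\nu$, extended by zero. With $b:=n^{-1/(2\nu+q+1)}$, set
\[
 \hat g_1(z,i):=\frac1{n_0}\sum_{j\le n_0}Y_{ij}K_b(x_{\tilde\theta}(z),X_{ij}),
 \qquad
 \hat g_2(z,j):=\frac1{n_0}\sum_{i\le n_0}Y_{ij}K_b(x_{\tilde\theta}(z),X_{ij}).
\]
Let $\hat f_0(z)$ and $\hat\gamma(z)$ be the pilot averages of $K_{b^2}(x,X)$ and
$Y\partial_vK_{b^2}(x,X)$ at $x=x_{\tilde\theta}(z)$. Truncate all four estimates
to the ranges in \eqref{eq:bounds}.

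Define $\hat J$ by \eqref{eq:J} with these estimates, with $\hat D:=\hat\gamma p$,
with shocks uniform on $\{1,\dots,n_0\}$, and with the dimensions of the main
block in place of $N_1$ and $N_2$. This is a convex programme in $2n_0$ unknowns,
and Lemma~\ref{lem:dual} applies to it. For $\eta\ne0$, let $\hat w_\eta$ be its
optimal weight at $\eta$, divided by $\hat J(\eta)^{1/2}$.

\emph{Test statistics.}
For a weight $w$ and $\theta\in\Theta$, let
$\psi_{ij}:=Y_{ij}w(S_{\theta,ij},Z_{ij})$ on the main block, with row sums $R_i$
and column sums $L_j$. Put
\[
 \bS(w,\theta):=\sum_{i,j}\psi_{ij},\qquad
 \hat\sigma^2(w,\theta):=\sum_i(R_i-\bar R)^2+\sum_j(L_j-\bar L)^2
 -\sum_{i,j}\psi_{ij}^2,
\]
where bars denote averages. The second is a version of the variance estimator of
\citet{CGM}. The \emph{$\eta$-test} of $\theta$ at level $\alpha$ rejects if
\[
 \bS(\hat w_\eta,\theta)<-c_\alpha\bigl\{\hat\sigma^2(\hat w_\eta,\theta)
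 \vee\tfrac14\bigr\}^{1/2}.
\]
A \emph{screening test} deals with distant values. It rejects $\theta$ if the
main-block average of $Yw(S_\theta,Z)$ is below $-n^{-9/20}$ for one of the $2d$
admissible weights
\[
 w(s,z)=\pm n^{1/2}p_l(z)\,\ind\{0<\pm s\sgn p_l(z)\le n^{-1/2}\},
 \qquad l=1,\dots,d.
\]

\emph{The point-optimal test.}
To test $\theta$ against $\theta_0\ne\theta$, let $\eta$ be the positive multiple
of $\theta-\theta_0$ for which $\hat J(\eta)$ is the point of
$[1/\log n,\log n]$ nearest to $\hat J(\theta-\theta_0)$. The test
$\varphi_n^{\theta,\theta_0}$ rejects if the screening test or the $\eta$-test at
level $\alpha$ rejects.

\emph{The confidence set.}
The set $\hat B:=\{\hat J\le1\}$ is a symmetric convex body. Write the ellipsoid
of largest volume inside it as $\{\delta:|M\delta|\le1\}$, with $M$ symmetric and
positive definite. By the theorem of \citet{J48},
$\hat B\subseteq\{\delta:|M\delta|\le d^{1/2}\}$. Let $\eta_l$ maximise the $l$th
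coordinate of $M\delta$ over $\hat B$. The set $\CS_n$ consists of the
$\theta\in\Theta$ that pass the screening test and the $2d$ $\eta$-tests with
$\eta=\pm\eta_l$, each at level $\alpha/(2d)$.

\emph{The estimator.}
Let $\Lambda_l:=\nabla\hat J(\eta_l)/2$, a positive multiple of the $l$th column
of $M$, and let $b_l:=\Lambda_l'\eta_l-1$. Define $\hat\theta_n$ by the linear
equations
\begin{equation}\label{eq:est}
 \Lambda_l'(\hat\theta_n-\tilde\theta)=\bS(\hat w_{\eta_l},\tilde\theta)-b_l,
 \qquad l=1,\dots,d.
\end{equation}

\subsection{Size, power and the local minimax rate}

\begin{theorem}[Attainment]\label{thm:attain}\hfill
\begin{enumerate}[(a)]
\item The tests and the confidence set are valid over the whole model:
\[
 \limsup_n\sup_{\theta\ne\theta_0}\sup_{Q\in\cP(\theta)}
 \E_Q\varphi_n^{\theta,\theta_0}\le\alpha,\qquad
 \liminf_n\inf_{\theta}\inf_{Q\in\cP(\theta)}Q(\theta\in\CS_n)\ge1-\alpha.
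\]
\item The tests attain the envelope: with $J_n$ computed at $P$,
\[
 \sup_{\theta\ne\theta_0}\sup_{P\in\cR(\theta_0)}
 \Bigl|\E_P\varphi_n^{\theta,\theta_0}
 -\Phi\bigl\{J_n(\theta-\theta_0)^{1/2}-c_\alpha\bigr\}\Bigr|\to0.
\]
\item If $P_n\in\cR(\theta_{0,n})$ and $\theta_n\in\Theta$, then
$P_n(\theta_n\in\CS_n)\to0$ if and only if $J_n(\theta_n-\theta_{0,n})\to\infty$.
\item If $P_n\in\cR(\theta_{0,n})$, then
$J_n(\hat\theta_n-\theta_{0,n})=O_{P_n}(1)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:attain} is proven in Section~\ref{app:attain}. By (b), the test
$\varphi_n^{\theta,\theta_0}$ is asymptotically uniformly most powerful against
the infinite-dimensional alternative $\cR(\theta_0)$. Knowing the law of the
covariates, the regression function and the dependence structure under the
alternative would not add power. By Theorem~\ref{thm:bound}, the `only if' in (c)
holds for every valid confidence set.

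For $e\in\R^d\setminus\{0\}$, define
\[
 B_n:=\{\delta:J_n(\delta)\le1\},\qquad \rho_n(e):=\max_{\delta\in B_n}e'\delta.
\]
Lemma~\ref{lem:dual}(d) gives
$n^{-2/3}|e|\lesssim\rho_n(e)\lesssim n^{-1/2}|e|$.

\begin{corollary}[Local minimax rate]\label{cor:minimax}
Let $\theta_0$ be interior to $\Theta$, $P_n\in\cR(\theta_0)$ and $e\ne0$.
\begin{enumerate}[(a)]
\item If $Q_n\in\cP(\theta_n)$ and the law of the data under $Q_n$ is contiguous
to that under $P_n$, then $e'(\hat\theta_n-\theta_n)=O_{Q_n}(\rho_n(e))$.
\item There is such a sequence $Q_n$ for which every estimator $t_n$ satisfies
\[
 \liminf_n\ P_n\bigl\{|t_n-e'\theta_0|\ge\tfrac12\rho_n(e)\bigr\}\vee
 Q_n\bigl\{|t_n-e'\theta_n|\ge\tfrac12\rho_n(e)\bigr\}\ge\Phi(-\tfrac12)>0.3.
\]
\end{enumerate}
\end{corollary}

\begin{remark}[Scope]
The exact constant in Theorems~\ref{thm:bound} and~\ref{thm:attain} concerns
tests of the whole vector $\theta$. Projections of $\CS_n$ are valid intervals
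for $e'\theta$, but we do not claim that their length is optimal. The lower
bounds refer to Assumption~\ref{as:model}. They do not apply to procedures that
are required to work only under additional smoothness, such as that of
\citet{H92}. $\lozenge$
\end{remark}

\section{Optimal Rates and the Maximum Score Estimator}\label{sec:rates}

We now fix $P\in\cR(\theta_0)$, with $\theta_0$ interior to $\Theta$, and let
$n/N_k\to\lambda_k$. In our notation the curvature and the cluster scores of
maximum score are $A_0=\int\gamma pp'\dd z$ and, up to sign, $\Delta_k=T_k^*p$.
The limit law in \citet[Theorem~1]{CR}, at the rate $n^{1/2}$, is
$N(0,A_0^{-1}\Sigma A_0^{-1})$ with $\Sigma=\sum_k\lambda_k\E[\Delta_k\Delta_k']$.

To compare this with $\rho_n$, take any instrument $a$ with
$\langle a,D\rangle=e$. In the notation of Lemma~\ref{lem:dual},
$e'\delta=\langle a,r\rangle-\sum_k\langle T_k^*a,h_k\rangle$, so
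\[
 \rho_n(e)\lesssim\Bigl(\sum_k\|T_k^*a\|^2/N_k\Bigr)^{1/2}+N^{-1/3}\|a\|_{3/2}.
\]
For $a=p'A_0^{-1}e$, the right-hand side is, up to constants, the two-scale
quantity of \citet[Section~2.4]{CR}. Other instruments can reduce the first term
at the expense of the second. How far they can do so depends on the space
\[
 \cH:=\{T_1h_1+T_2h_2\},\qquad
 \|\phi\|_\cH^2:=\min\Bigl\{\frac{\|h_1\|^2}{\lambda_1}+\frac{\|h_2\|^2}{\lambda_2}:
 T_1h_1+T_2h_2=\phi\Bigr\},
\]
with $\|\phi\|_\cH:=\infty$ for $\phi\notin\cH$. This is the reproducing kernel
Hilbert space of the covariance $\sum_k\lambda_k\E[g_k(z,U_k)g_k(\bar z,U_k)]$.

\begin{theorem}[Rates at a fixed law]\label{thm:rates}\hfill
\begin{enumerate}[(a)]
\item For every $e\in\R^d$,
\[
 J_n(n^{-1/2}e)\to\|D'e\|_\cH^2,\qquad
 J_n(N^{-1/3}e)\to\inf_{\phi\in\cH}\int\frac{|D'e-\phi|^3}{3\gamma f_0}\dd z.
\]
\item If $D'e\in\cH$ for every $e$, then
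$n^{1/2}(\hat\theta_n-\theta_0)\leadsto N(0,I_0^{-1})$, where the positive
definite matrix $I_0$ is defined by $e'I_0e=\|D'e\|_\cH^2$.
\item If $D'e\notin\cH$ for every $e\ne0$, then
$\hat\theta_n-\theta_0=o_P(n^{-1/2})$. If no such $D'e$ lies in the $L_3$ closure
of $\cH$, then $\hat\theta_n-\theta_0=O_P(N^{-1/3})$.
\item The set of $\phi\in C^\nu(\cZ)$ such that $(\gamma+\phi)p'e\in\cH$ for some
$e\ne0$ is meagre in $C^\nu(\cZ)$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:rates}. Part (a) is the two-way counterpart of
Chamberlain's theorem. On the scale $n^{-1/2}$ the information is never zero, and
it can be infinite. Under (b) the envelope is that of a Gaussian shift with
information $I_0$, which $\hat\theta_n$ attains. When $g_1=g_2=0$, the bound is
$J_n(\delta)=N\int|D'\delta|^3/(3\gamma f_0)$, which depends on the law of a
single cell only.

Part (d) says that infinite information is the typical case. Adding
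$S_{\theta_0}\chi(S_{\theta_0})\phi(z)$ to $G(x\mid u)$, with $\chi$ a smooth
cut-off equal to one near zero, replaces $\gamma$ by $\gamma+\phi$ and leaves
$\cH$ and $\Sigma$ unchanged. The result is again a regular law, for adjusted
constants, if $\phi$ is small and $|\E[Y\mid X,U]|$ is bounded away from one. For
all such $\phi$ outside a meagre set, $\hat\theta_n$ is faster than $n^{1/2}$ in
every direction, while maximum score is not if $\Sigma$ is positive definite. In a
block model, where the shocks take finitely many values, $\cH$ is
finite-dimensional and hence closed. The first case of (c) then already gives the
rate $N^{1/3}$ of independent cells.

The rates in between also occur.

\begin{proposition}[Every exponent occurs]\label{prop:every}
Let $q=d=1$. For every $\kappa\in[1/2,2/3]$ there is a law, regular for suitable
constants, with $\Sigma>0$ and $\rho_n(1)\asymp n^{-\kappa}$.
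\end{proposition}

\appendix

\section{Proofs for Section~\ref{sec:bound}}

\subsection{Proof of Lemma~\ref{lem:dual}}

The objective in \eqref{eq:J} is continuous, coercive and strictly convex in
$(h_1,h_2)$, so it has a unique minimiser. By \eqref{eq:bounds} and the linear
independence of the components of $p$, $\|D'\delta\|_3\asymp|\delta|$. The
objective is therefore strictly convex in $(\delta,h_1,h_2)$ jointly, and so
$J_n$ is strictly convex. Evenness and the scaling inequalities follow by
multiplying $(\delta,h_1,h_2)$ by a scalar.

The function $w_\delta(\cdot,z)$ is supported between $0$ and $-r/\gamma$, where it
has the sign of $s$. Write $a=a_{w_\delta}$. Integration in $s$ gives
\begin{equation}\label{eq:triangle}
 a=-\frac{r|r|}{2\gamma f_0},\qquad
 \int f_0w_\delta^2\dd s=\frac{|r|^3}{3\gamma f_0},\qquad
 \int\gamma s\,w_\delta\dd s=\frac{|r|^3}{6\gamma f_0}.
\end{equation}
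The first-order condition for $h_k$ is $2N_kh_k-2NT_k^*a=0$. With $(h_1,h_2)$ held
fixed, the objective is a differentiable function of $\delta$ that lies above the
convex function $J_n$ and touches it at $\delta$. So $J_n$ is differentiable there
with the same gradient, which proves (a).

By (a) and \eqref{eq:triangle}, $\tau(w_\delta)^2=\sum_kN_k\|h_k\|^2+J^c=J$ and
$\mu(w_\delta,\bar\delta)=J^c/2+N\langle a,D'\bar\delta\rangle$. Also
\[
 N\langle a,D'\delta\rangle=N\langle a,r\rangle-\sum_kN_k\|h_k\|^2
 =-\tfrac32J^c-(J-J^c).
\]
This proves (b).

If $w$ is admissible, then $-(\gamma s+r)w\le f_0w_\delta w$ for $s\ne0$. There is
equality where $s(r+\gamma s)<0$, and elsewhere the left-hand side is
non-positive. Hence
\[
 -\mu(w,\delta)\le N\iint f_0w_\delta w+N\sum_k\langle T_k^*a_w,h_k\rangle
 \le\tau(w)J^{1/2}
\]
by the Cauchy--Schwarz inequality, which is (c).

For (d), taking $h_1=h_2=0$ gives $J\lesssim N|\delta|^3$. At the minimiser,
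$\|T_kh_k\|_\infty\le C_0\|h_k\|\lesssim(J/n)^{1/2}$ and
$\|r\|_3\lesssim(J/N)^{1/3}$. These bound $\|D'\delta\|_3$, hence $|\delta|$, and
hence $\|r\|_\infty$. The rest follows from \eqref{eq:triangle} and
$\|w_\delta\|_1=\|a\|_1\lesssim\|r\|_3^2$. \qed

\subsection{Proof of Theorem~\ref{thm:bound}}\label{app:bound}

We drop the index $n$ from $P_n$, $\theta_n$ and $\theta_{0,n}$, and put
$\delta:=\theta-\theta_0$. Passing to subsequences, we may assume that
$J_n(\delta)\to J_\infty$. There is nothing to prove if $J_\infty=\infty$, so let
$J_\infty<\infty$. Take $h_k$, $r$ and $J^c$ from Lemma~\ref{lem:dual}. By parts
(a) and (d), and since $g_k$ is centred,
\[
 \E h_k(U_k)=0,\qquad\|h_k\|_\infty\lesssim n^{-1/3},\qquad
 \|h_k\|+|\delta|+\|r\|_\infty\lesssim n^{-1/2},\qquad\|r\|_3\lesssim n^{-2/3}.
\]

\emph{Step 1: the least favourable law.}
We enlarge $w_\delta$ slightly to absorb second-order terms. With
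$\epsilon_n:=n^{-3/4}$ and $\kappa_n:=n^{-1/5}$, let
\[
 w^\circ(s,z):=\sgn(s)\,\frac{1+\kappa_n}{f_0}\,
 \bigl\{\epsilon_n-r\sgn(s)-(1-\kappa_n)\gamma|s|\bigr\}_+.
\]
This weight vanishes unless $|s|\lesssim n^{-1/2}$. It satisfies
$\|w^\circ\|_\infty\lesssim n^{-1/2}$ and
$\|w^\circ\|_1\lesssim\int(\epsilon_n+|r|)^2\lesssim n^{-4/3}$. Since
$N^{1/3}\epsilon_n\to0$, Minkowski's inequality in $L_3$ gives
\begin{equation}\label{eq:cellcost}
 N\iint f_0(w^\circ)^2=\frac{(1+\kappa_n)^2}{1-\kappa_n}\,
 N\int\frac{(\epsilon_n+r)_+^3+(\epsilon_n-r)_+^3}{3\gamma f_0}=J^c+o(1).
\end{equation}
From now on $w^\circ$ is evaluated at $(S_\theta,Z)$. Let
$m(u):=\E[Yw^\circ\mid U=u]$, so that $\|m\|_\infty\lesssim n^{-4/3}$. For large
$n$, define $Q$ from $P$ by multiplying the density of $U_k$ by $1+h_k$, and the
conditional density of $W$ given $U$ by $(1+Yw^\circ)/\{1+m(U)\}$.

\emph{Step 2: $Q\in\cP(\theta)$ for large $n$.}
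Under $Q$, the density of $X$ given $U$ is at most $C_0\{1+o(1)\}\le\bar C$, which
gives Assumption~\ref{as:model}(ii). Put
$\varrho:=(1+h_1)(1+h_2)/(1+m)$ and
\[
 \bar G(x):=\E[\varrho(U)G(x\mid U)],\qquad\bar f(x):=\E[\varrho(U)f(x\mid U)].
\]
The analogue of $G$ under $Q$ is $\bar G+w^\circ\bar f$. Writing $s$ for the value
of $S_\theta$ at $x$, we must show that $\sgn(s)(\bar G+w^\circ\bar f)\ge0$ almost
everywhere. As $\|\varrho-1\|_\infty\lesssim n^{-1/3}$ and
$|G(x\mid u)|\le f(x\mid u)$,
\[
 |\bar G-G|+|\bar f-f|\lesssim n^{-1/3}f.
\]
Suppose that $|s|\ge n^{-1/4}$. Then $w^\circ=0$, and $S_{\theta_0}=s+p'\delta$
has the sign of $s$ and magnitude at least $n^{-1/4}/2$. So
$\sgn(s)G\ge c_0n^{-1/4}f/2$, and $\sgn(s)\bar G\ge0$.

Suppose instead that $0<|s|<n^{-1/4}$, so that $x\in\cX$. We have
$\varrho=1+h_1+h_2+h_1h_2+O(n^{-4/3})$ and $\E|h_1h_2|\lesssim n^{-1}$. Expanding
$G$ to second order and $G_k$ to first order around $x_{\theta_0}(z)$ gives
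\[
 \bar G(x)=\gamma s+r+O\bigl(s^2+n^{-1/2}|s|+n^{-1}\bigr).
\]
The remainder is at most $\kappa_n\gamma|s|+\epsilon_n$ in absolute value. Hence
\[
 \sgn(s)\bar G\ge-\bigl\{\epsilon_n-r\sgn(s)-(1-\kappa_n)\gamma|s|\bigr\}.
\]
Also $\bar f\ge f_0\{1-O(n^{-1/4})\}$, so $(1+\kappa_n)\bar f\ge f_0$. Thus
$\sgn(s)w^\circ\bar f$ is at least the positive part of the expression in braces,
and the claim follows.

\emph{Step 3: the likelihood ratio.}
The log-likelihood ratio of $Q$ to $P$, for the shocks and the data together, is
\[
 \ell_n=\sum_{k=1}^2\sum_{i\le N_k}\log\{1+h_k(U_{k,i})\}
 +\sum_{i,j}\log(1+\zeta_{ij}),\qquad\zeta:=\frac{Yw^\circ-m(U)}{1+m(U)}.
\]
List the variables $h_k(U_{k,i})$ first and the $\zeta_{ij}$ afterwards. Under $P$
they form a martingale difference array that is uniformly $o(1)$. Since
$N\|m\|_\infty^2\to0$, their conditional variances sum to
\[
 \sum_kN_k\|h_k\|^2+\sum_{i,j}\E[(w^\circ_{ij})^2\mid U_{1,i},U_{2,j}]+o(1).
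\]
By \eqref{eq:cellcost}, the double sum has mean $J^c+o(1)$. Its terms are $O(1/N)$
and are independent unless they share an index, so its variance is $O(1/n)$. The
total therefore converges in probability to $J_\infty$. The martingale central
limit theorem \citep[Chapter~3]{HH} and $\log(1+x)=x-x^2/2+O(|x|^3)$ give
\begin{equation}\label{eq:lan}
 \ell_n\leadsto\ell:=J_\infty^{1/2}\xi-J_\infty/2\quad\text{under }P,\qquad
 \xi\sim N(0,1).
\end{equation}

\emph{Step 4: conclusion.}
For every $t\in\R$,
\[
 \E_P\varphi_n-\mathrm e^t\E_Q\varphi_n\le\E_P(1-\mathrm e^{t+\ell_n})_+
 \to\E(1-\mathrm e^{t+\ell})_+.
\]
Take $t=c_\alpha J_\infty^{1/2}-J_\infty/2$. If $J_\infty>0$, then $t+\ell<0$
exactly when $\xi<J_\infty^{1/2}-c_\alpha$, and the limit equals
$\Phi(J_\infty^{1/2}-c_\alpha)-\mathrm e^t\alpha$. The same formula holds for
$J_\infty=0$. As $\limsup_n\E_Q\varphi_n\le\alpha$ by Step~2, the theorem
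follows. \qed

\section{Proofs for Section~\ref{sec:attain}}

In Sections~\ref{app:clt}--\ref{app:attain}, $N_1$ and $N_2$ denote the dimensions
of the main block. This changes $J_n(\delta)$ by a factor that tends to one
uniformly in $\delta$, which affects none of the statements. Call a sequence of
weights \emph{thin} if
\[
 \|w\|_\infty\lesssim n^{-1/2},\qquad\|w\|_2\lesssim n^{-1},\qquad
 \|w\|_1\lesssim n^{-4/3}\log n,
\]
and $w$ vanishes unless $|s|\lesssim n^{-1/2}\log n$. By
Lemma~\ref{lem:dual}(d), $w_\delta/J_n(\delta)^{1/2}$ is thin whenever
$J_n(\delta)\in[1/\log n,\log n]$. Because the pilot estimates are truncated,
$\hat w_\eta$ is likewise thin whenever $\hat J(\eta)\in[1/\log n,\log n]$, with
the same constants for every outcome of the pilot.

\subsection{A normal approximation over the whole model}\label{app:clt}

\begin{lemma}\label{lem:clt}
Let the laws $Q_n$ satisfy Assumption~\ref{as:model}(ii), and let $w$ be thin. Let
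$w$ and $\theta$ be non-stochastic, and write $\bS=\bS(w,\theta)$ and
$\sigma^2=\mathrm{Var}(\bS)$. Then $\hat\sigma^2=\sigma^2+o_P(1+\sigma^2)$. If
$\liminf_n\sigma>0$, then $(\bS-\E\bS)/\sigma\leadsto N(0,1)$.
\end{lemma}

The density bound excludes a non-Gaussian limit for the row--column interaction,
by a calculation of the kind used by \citet{Ha84}.

\begin{proof}
Let $\psi_k(u):=\E[\psi\mid U_k=u]-\E\psi$ and
$\pi_{ij}:=\psi_{ij}-\E\psi-\psi_1(U_{1,i})-\psi_2(U_{2,j})$. Put
$\epsilon_n:=n\|w\|_1\to0$. The density bound gives, for $k=1,2$,
\[
 |\E\psi|+\|\psi_k\|_\infty+\E[\,|\pi|\mid U_k]\lesssim\epsilon_n/n,\qquad
 \E[\psi^2+\pi^2\mid U_k]\lesssim n^{-2},\qquad\|\pi\|_\infty\to0.
\]
By orthogonality,
\begin{equation}\label{eq:var}
 \sigma^2=v_1+v_2+v_{12},\qquad v_k:=\frac{N^2}{N_k}\|\psi_k\|^2,\qquad
 v_{12}:=N\E\pi^2=N\E\psi^2+O(\epsilon_n^2).
\end{equation}
Write
\[
 \bS-\E\bS=\sum_i\xi_i+\sum_jN_1\psi_2(U_{2,j}),\qquad
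 \xi_i:=N_2\psi_1(U_{1,i})+\sum_j\pi_{ij}.
\]
Let $\mathcal U$ be the $\sigma$-algebra of the column shocks. Given $\mathcal U$,
the $\xi_i$ are i.i.d.\ and centred. Given $U_{1,i}$, the $\pi_{ij}$ are i.i.d.\
in $j$ and centred. The second fact yields
\begin{equation}\label{eq:fourth}
 \sum_i\E\xi_i^4\lesssim\epsilon_n^2v_1+N\E\pi^4
 +N_1N_2^2\,\E\bigl\{\E[\pi^2\mid U_1]^2\bigr\}=o(1+\sigma^2).
\end{equation}

Let $K$ be the integral operator with kernel $\E[\pi\mid U]$, acting on functions
of $U_2$. Its Hilbert--Schmidt norm is $O(1/n)$, and by Schur's test its operator
norm is $O(\epsilon_n/n)$. So the kernel $H$ of $K^*K$ has $L_2$ norm
$O(\epsilon_n/n^2)$. Now
\[
 \sum_i\E[\xi_i^2\mid\mathcal U]=v_1+2N\sum_jK^*\psi_1(U_{2,j})
 +N_1\sum_j\E[\pi_{1j}^2\mid U_{2,j}]+N_1\sum_{j\ne l}H(U_{2,j},U_{2,l}).
\]
The second term is centred, with standard deviation $O(\epsilon_nv_1^{1/2})$. The
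third has mean $v_{12}$ and standard deviation $O(n^{-1/2})$. The fourth is a
degenerate $U$-statistic with standard deviation $O(\epsilon_n)$. Hence
\begin{equation}\label{eq:condvar}
 \sum_i\E[\xi_i^2\mid\mathcal U]=v_1+v_{12}+o_P(1+\sigma^2).
\end{equation}
If $\liminf_n\sigma>0$, then \eqref{eq:fourth}, \eqref{eq:condvar} and Lyapunov's
theorem show that the characteristic function of $\sum_i\xi_i/\sigma$ given
$\mathcal U$ is $\exp\{-t^2(v_1+v_{12})/(2\sigma^2)\}+o_P(1)$. The remaining sum is
$\mathcal U$-measurable, has variance $v_2$, and has i.i.d.\ centred terms that
are $O(\epsilon_n)$. The normal limit follows.

For the variance estimator, $R_i-\bar R=\xi_i-\bar\xi$ and
$\E[N_1\bar\xi^2]\le\sigma^2/N_1$. So \eqref{eq:fourth} and \eqref{eq:condvar} give
$\sum_i(R_i-\bar R)^2=v_1+v_{12}+o_P(1+\sigma^2)$. The same holds for the columns,
with $v_2$ in place of $v_1$. Finally, $\sum_{i,j}\psi_{ij}^2$ has mean
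$v_{12}+o(1)$ and variance $O(N\E\psi^4+n^3n^{-4})=o(1)$.
\end{proof}

\subsection{The pilot estimates}

For $P\in\cR(\theta_0)$, let $\Psi(\theta):=\int p(z)G(x_\theta(z))\dd z$. With
$\delta=\theta-\theta_0$, Assumption~\ref{as:regular}(ii) gives
$\delta'\Psi(\theta)\ge c_0^2\int|p'\delta|(1\wedge|p'\delta|)\gtrsim|\delta|^2$
on $\Theta$. As $G$ is Lipschitz on $\cX$,
\begin{equation}\label{eq:Psi}
 |\Psi(\theta)|\asymp|\theta-\theta_0|,\qquad\theta\in\Theta.
\end{equation}

\begin{lemma}\label{lem:pilot}
There are $\varepsilon\in(0,1/12)$ and pilot events $\mathcal E_n$, whose
probability tends to one uniformly over $\theta_0$ and $P\in\cR(\theta_0)$, on
which $|\tilde\theta-\theta_0|\lesssim n^{-1/2}\log n$,
\[
 \|\hat f_0-f_0\|_\infty+\|\hat\gamma-\gamma\|_\infty\lesssim n^{-1/6-\varepsilon},
 \qquad
 \bigl|\|\hat T_k^*a\|-\|T_k^*a\|\bigr|\lesssim n^{-1/6-\varepsilon}\|a\|_1
 \quad\text{for all }a.
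\]
\end{lemma}

\begin{proof}
Suppose that $|\E[\phi(W)\mid U]|\le m_1$, $\E[\phi(W)^2\mid U]\le m_2$ and
$|\phi|\le m_3$. Apply Bernstein's inequality given the shocks, and the inequality
of \citet{Ho63} for two-sample $U$-statistics to the conditional means. With
probability at least $1-4\mathrm e^{-t}$, the pilot average of $\phi$ differs
from its mean by at most a constant times
\begin{equation}\label{eq:conc}
 m_1(t/n_0)^{1/2}+(m_2t)^{1/2}/n_0+m_3t/n_0^2.
\end{equation}
We take $t$ to be a large multiple of $\log n$, so that this holds for polynomially
many $\phi$ at once.

The average that defines $\tilde\theta$ has mean $\Psi(\theta)+O(n^{-1/2})$, with
$m_1\lesssim1$ and $m_2,m_3\lesssim n^{1/2}$. It is therefore within
$O(n^{-1/2}\log n)$ of $\Psi(\theta)$ on the net, and \eqref{eq:Psi} gives the first
claim.

The projection with mesh $b$ approximates a function of bounded $C^\nu$ norm
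uniformly to order $b^\nu$, and its first derivatives to order $b^{\nu-1}$. The
supremum of a piecewise polynomial is at most a constant times its maximum over a
fixed pattern of nodes in each box, so union bounds over polynomially many points
suffice. Given $U_{1,i}$, the cells of row $i$ are i.i.d. Both the supremum and
the conditional second moment of $K_b(x,X)$ are $O(b^{-q-1})$, and
$nb^{q+1}=b^{-2\nu}$. By Bernstein's inequality, with probability tending to one,
\[
 \max_{i\le n_0}\sup_{x\in\cX}\Bigl|\frac1{n_0}\sum_{j\le n_0}Y_{ij}K_b(x,X_{ij})
 -G_1(x\mid U_{1,i})\Bigr|\lesssim b^\nu\log n,
\]
and likewise for the columns. For $K_{b^2}(x,X)$ and $Y\partial_vK_{b^2}(x,X)$ we
may take $m_1\lesssim1$, $m_2\lesssim b^{-2(q+3)}$ and $m_3\lesssim b^{-2(q+2)}$.
By \eqref{eq:conc}, their averages estimate $f$ and $\partial_vG$ uniformly on
$\cX$, with error $O\{(n^{-1/2}+b^{2\nu-2})\log^3n\}$.

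We have $2\nu-2\ge\nu$, and $4\nu>q+1$ gives $\nu/(2\nu+q+1)>1/6$. All these errors
are therefore $O(n^{-1/6-\varepsilon})$ for small $\varepsilon$. Evaluating the
Lipschitz functions $G_k$, $f$ and $\partial_vG$ at $x_{\tilde\theta}(z)$ instead of
$x_{\theta_0}(z)$ adds $O(n^{-1/2}\log n)$, and truncation does not increase the
errors.

It follows that $\|\hat T_k^*a\|$ is within $O(n^{-1/6-\varepsilon})\|a\|_1$ of
$\{n_0^{-1}\sum_iT_k^*a(U_{k,i})^2\}^{1/2}$. The square of the latter differs from
$\|T_k^*a\|^2$ by at most $\|a\|_1^2$ times
\[
 \sup_{z,\bar z}\Bigl|\frac1{n_0}\sum_{i\le n_0}g_k(z,U_{k,i})g_k(\bar z,U_{k,i})
 -\E[g_k(z,U_k)g_k(\bar z,U_k)]\Bigr|.
\]
By Hoeffding's inequality on a grid and the Lipschitz continuity of $g_k$, this is
$O(n^{-1/2}\log n)$ with probability tending to one. Its square root is
$O(n^{-1/6-\varepsilon})$ because $\varepsilon<1/12$.
\end{proof}

Let $\hat\mu$ and $\hat\tau$ be the versions of $\mu$ and $\tau$ in the estimated
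programme, and let $\varepsilon_n:=n^{-\varepsilon/2}$.

\begin{lemma}\label{lem:compare}
Let $P\in\cR(\theta_0)$ and fix an outcome of the pilot in $\mathcal E_n$. The
following hold uniformly.
\begin{enumerate}[(a)]
\item For thin $w$ and all $\delta$,
$|\hat\mu(w,\delta)-\mu(w,\delta)|\lesssim\varepsilon_n(1+n^{1/2}|\delta|)$ and
$|\hat\tau(w)-\tau(w)|\lesssim\varepsilon_n$.
\item $\sup_\delta\bigl|\{\hat J(\delta)\wedge\log n\}^{1/2}
-\{J_n(\delta)\wedge\log n\}^{1/2}\bigr|\to0$.
\item For thin $w$ and $\theta=\theta_0+\delta\in\Theta$ with
$|\delta|\le n^{-2/5}$, the mean of $\bS(w,\theta)$ is
$\hat\mu(w,\delta)+O\{\varepsilon_n(1+n^{1/2}|\delta|)\}$ and its standard
deviation is $\hat\tau(w)+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:pilot},
\[
 |\hat\mu-\mu|\lesssim n^2\,n^{-1/6-\varepsilon}\,(n^{-1/2}\log n+|\delta|)\,
 n^{-4/3}\log n\lesssim\varepsilon_n(1+n^{1/2}|\delta|).
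\]
Regard $\tau(w)$ as the Euclidean norm of a vector with three coordinates. Each
cluster coordinate is estimated with error
$O(n^{3/2}n^{-1/6-\varepsilon}\|w\|_1)=O(n^{-\varepsilon}\log n)$. The square of
the cell coordinate is estimated with error $O(n^{-1/6})$. This proves the second
bound.

(b) Suppose that $J_n(\delta)\in[1/\log n,\log n]$, so that
$n^{1/2}|\delta|\lesssim(\log n)^{1/2}$. Apply Lemma~\ref{lem:dual}(c) for the
estimated programme to $w=w_\delta/J_n(\delta)^{1/2}$. By (a) and
Lemma~\ref{lem:dual}(b), $\hat J(\delta)^{1/2}\ge J_n(\delta)^{1/2}-o(1)$. This
inequality is trivial if $J_n(\delta)<1/\log n$. If $J_n(\delta)>\log n$, apply it
to the multiple of $\delta$ at which $J_n=\log n$, and use that $\hat J$ increases
along rays. The reverse inequality follows by exchanging the two programmes.

(c) The mean is $N\iint G(s+p(z)'\theta,z)w(s,z)\dd s\dd z$. On the support of $w$,
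the argument of $G$ is within $O(n^{-2/5})$ of $x_{\theta_0}(z)$. A second-order
expansion shows that the mean is $\mu(w,\delta)$ plus
$O(n^2n^{-4/5}\|w\|_1)=O(\varepsilon_n)$. First-order expansions give
$\|\psi_k-T_k^*a_w\|_\infty\lesssim n^{-2/5}\|w\|_1=o(n^{-3/2})$ and
$N\E\psi^2=N\iint f_0w^2+O(n^{-2/5})$. By \eqref{eq:var}, the standard deviation is
$\tau(w)+o(1)$. Now use (a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:attain}}\label{app:attain}

It suffices to argue along arbitrary sequences of laws and parameter values. As
the blocks are independent, we may also fix a sequence of outcomes of the pilot.
Under regular laws we take these in $\mathcal E_n$.

\emph{Step 1: the screening test.}
Each screening weight has $\|w\|_1\lesssim1$ and $\|w\|_2^2\lesssim n^{1/2}$. Under
Assumption~\ref{as:model}(ii), the corresponding average has variance
$O(\|w\|_1^2/n+\|w\|_2^2/N)=O(1/n)$. By \eqref{eq:ineq} and Chebyshev's inequality,
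the test rejects with probability $O(n^{-1/10})$ under $\cP(\theta)$. Under
$P\in\cR(\theta_0)$, the averages have means $\pm\Psi_l(\theta)+O(n^{-1/2})$. By
\eqref{eq:Psi}, the test rejects with probability tending to one if
$|\theta-\theta_0|\ge n^{-2/5}$.

\emph{Step 2: part (a).}
Each $\hat w_\eta$ that is used is thin and admissible, so $\E_Q\bS\ge0$ for
$Q\in\cP(\theta)$. Along a subsequence with $\sigma\to0$, the $\eta$-test rejects
with probability at most $Q(\bS-\E\bS<-c_\alpha/2)\to0$. Along a subsequence with
$\liminf\sigma>0$, Lemma~\ref{lem:clt} bounds the probability by $\alpha+o(1)$.
Part (a) follows from Step~1 and the union bound.

\emph{Step 3: the statistic at a regular law.}
Let $\hat J(\eta)\in[1/\log n,\log n]$ and
$\Lambda:=\nabla\hat J(\eta)/\{2\hat J(\eta)^{1/2}\}$. By Lemma~\ref{lem:dual}(b),
$\hat\tau(\hat w_\eta)=1$ and $\hat\mu(\hat w_\eta,\delta)=b_\eta-\Lambda'\delta$,
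where
\[
 0\le b_\eta\le\tfrac12\hat J(\eta)^{1/2},\qquad
 \Lambda'\eta=\hat J(\eta)^{1/2}+b_\eta.
\]
For $\theta=\theta_0+\delta\in\Theta$ with $|\delta|\le n^{-2/5}$,
Lemmas~\ref{lem:clt} and~\ref{lem:compare}(c) give
$\hat\sigma^2(\hat w_\eta,\theta)=1+o_P(1)$ and
\begin{equation}\label{eq:master}
 \bS(\hat w_\eta,\theta)=b_\eta-\Lambda'\delta
 +O\{\varepsilon_n(1+n^{1/2}|\delta|)\}+\xi_n,\qquad\xi_n\leadsto N(0,1).
\end{equation}

\emph{Step 4: part (b).}
Theorem~\ref{thm:bound} and part (a) give the upper bound on the power. For the
lower bound, we may assume by Step~1 that $\delta=\theta-\theta_0$ satisfies
$|\delta|\le n^{-2/5}$. Write $\eta=t\delta$. By Lemma~\ref{lem:dual}(d),
$n^{1/2}|\delta|\lesssim(\log n)^{1/2}/t$. Along subsequences there are three cases.

If $t=1$, then \eqref{eq:master} reads $\bS=-\hat J(\delta)^{1/2}+o(1)+\xi_n$, and
Lemma~\ref{lem:compare}(b) gives the claim. If $t<1$, then
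$b_\eta-\Lambda'\delta\le-(\log n)^{1/2}/t$. This dominates the remainder, so the
power tends to one. If $t>1$, then $\hat J(\eta)=1/\log n$ and $\bS=o(1)+\xi_n$, so
the power tends to $\alpha$. In this case $J_n(\delta)\to0$ by
Lemma~\ref{lem:compare}(b), and the envelope tends to $\alpha$ too.

\emph{Step 5: part (c).}
Let $|\cdot|_{\hat B}$ be the norm with unit ball $\hat B$. We have
$\hat J(\eta_l)=1$, so $b_l=b_{\eta_l}\in[0,1/2]$. As $\Lambda_l$ is a multiple of
the $l$th column of $M$,
\[
 \Lambda_l'\delta=(1+b_l)\frac{(M\delta)_l}{(M\eta_l)_l},\qquad
 1\le(M\eta_l)_l\le d^{1/2}.
\]
Together with Lemma~\ref{lem:dual}(d), this gives
\begin{equation}\label{eq:john}
 \max_l|\Lambda_l'\delta|\ge|M\delta|/d\ge|\delta|_{\hat B}/d,\qquad
 n^{1/2}|\delta|\lesssim|\delta|_{\hat B}.
\end{equation}
Let $J_n(\delta)\to\infty$, where again we may assume $|\delta|\le n^{-2/5}$. Then
$\hat J(\delta)\to\infty$ by Lemma~\ref{lem:compare}(b), and
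$|\delta|_{\hat B}\to\infty$ by the scaling inequalities. As $\hat J$ is even,
$-\eta_l$ has gradient $-2\Lambda_l$. By \eqref{eq:master} and \eqref{eq:john}, one
of the $2d$ statistics is at most
$1/2-|\delta|_{\hat B}/d+o(|\delta|_{\hat B})+O_P(1)$. Hence $\theta$ is excluded
with probability tending to one. The converse is Theorem~\ref{thm:bound} applied
to the test $\ind\{\theta_n\notin\CS_n\}$.

\emph{Step 6: part (d).}
Apply \eqref{eq:master} with $\theta=\tilde\theta$, for which the remainder is
$O(\varepsilon_n\log n)$. By \eqref{eq:est},
\begin{equation}\label{eq:linear}
 \Lambda_l'(\hat\theta_n-\theta_0)
 =\bS(\hat w_{\eta_l},\tilde\theta)-\E\,\bS(\hat w_{\eta_l},\tilde\theta)+o(1)
 =O_P(1).
\end{equation}
By \eqref{eq:john}, $|\hat\theta_n-\theta_0|_{\hat B}=O_P(1)$. The scaling
inequalities give $\hat J(\hat\theta_n-\theta_0)=O_P(1)$, and
Lemma~\ref{lem:compare}(b) transfers this to $J_n$. \qed

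\subsection{Proof of Corollary~\ref{cor:minimax}}

(a) The sequence $J_n(\theta_n-\theta_0)$ is bounded. Otherwise
$P_n(\theta_n\in\CS_n)\to0$ along a subsequence, while
$\liminf_nQ_n(\theta_n\in\CS_n)\ge1-\alpha$, which contradicts contiguity. By
Theorem~\ref{thm:attain}(d) and contiguity,
$J_n(\hat\theta_n-\theta_0)=O_{Q_n}(1)$. The scaling inequalities give
$|e'\delta|\le\{1\vee J_n(\delta)\}^{1/2}\rho_n(e)$ for every $\delta$, and (a)
follows.

(b) Let $\delta_n$ attain $\rho_n(e)$, so that $J_n(\delta_n)=1$ and
$\theta_n:=\theta_0+\delta_n\in\Theta$ for large $n$. Take $Q_n$ from the proof of
Theorem~\ref{thm:bound}. It is contiguous to $P_n$ by \eqref{eq:lan} and Le Cam's
first lemma. The two events in the statement cover the sample space, so their
probabilities sum to at least $\E_{P_n}(1\wedge\mathrm e^{\ell_n})$. This tends to
$2\Phi(-1/2)$. \qed

\section{Proofs for Section~\ref{sec:rates}}

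\subsection{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

Write $Th:=T_1h_1+T_2h_2$.

\emph{Part (a).}
Rescaling $h$ gives
\[
 J_n(n^{-1/2}e)=\min_h\Bigl\{\sum_k\frac{N_k}n\|h_k\|^2
 +\frac N{n^{3/2}}\int\frac{|D'e+Th|^3}{3\gamma f_0}\Bigr\}.
\]
Choosing $h$ with $Th=-D'e$, when there is one, shows that the limit superior is
at most $\|D'e\|_\cH^2$. Conversely, let $e_n\to e$ and let $J_n(n^{-1/2}e_n)$ be
bounded along a subsequence. The minimisers $h^n$ are bounded, so they converge
weakly to some $h$ along a further subsequence. Then $Th^n\to Th$ pointwise and
boundedly. As $N/n^{3/2}\to\infty$, we get $Th=-D'e$. Weak lower semicontinuity of
the norm gives
\begin{equation}\label{eq:liminf}
 \liminf_nJ_n(n^{-1/2}e_n)\ge\|D'e\|_\cH^2\qquad\text{whenever }e_n\to e.
\end{equation}
On the scale $N^{-1/3}$, the coefficient of the integral is one and those of the
quadratic terms are $N_kN^{-2/3}\to0$. This gives the second limit.

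\emph{Part (b).}
Use the conventions of Section~\ref{app:attain}. By (a) and
Lemma~\ref{lem:compare}(b), $\hat J(n^{-1/2}e)\to e'I_0e$ for every $e$. These
functions are convex and differentiable, so they and their gradients converge
locally uniformly \citep[Theorems~10.8 and~25.7]{R70}. Hence $n^{1/2}\hat B$ tends
to the ellipsoid $\{e:e'I_0e\le1\}$, and $n^{-1/2}M\to I_0^{1/2}$. It follows that
$n^{1/2}\eta_l$ and $n^{-1/2}\Lambda_l$ tend to the $l$th columns of $I_0^{-1/2}$
and $I_0^{1/2}$. In particular, $\Lambda_l'\eta_j\to\ind\{l=j\}$ and $b_l\to0$.

Let $h_{k,l}$, $r_l$, $a_l$ and $J_l^c$ be the quantities of Lemma~\ref{lem:dual}
for the estimated programme at $\eta_l$. Then $J_l^c=2b_l\to0$, and by
Lemma~\ref{lem:dual}(a),
\[
 \Lambda_l'\eta_j=\sum_kN_k\langle h_{k,l},h_{k,j}\rangle-N\langle a_l,r_j\rangle.
\]
By \eqref{eq:triangle} and H\"older's inequality,
$N|\langle a_l,r_j\rangle|\lesssim(J_l^c)^{2/3}(J_j^c)^{1/3}\to0$. So, for every
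$t\in\R^d$,
\[
 \hat\tau\Bigl(\sum_lt_l\hat w_{\eta_l}\Bigr)^2
 =\sum_kN_k\Bigl\|\sum_lt_lh_{k,l}\Bigr\|^2+o(1)\to|t|^2.
\]
These linear combinations are thin. By Lemmas~\ref{lem:clt}
and~\ref{lem:compare}(c) and the Cram\'er--Wold device, the vector in
\eqref{eq:linear} is asymptotically standard normal. This proves (b).

\emph{Part (c).}
The sets $n^{1/2}B_n$ are uniformly bounded. In the first case, \eqref{eq:liminf}
shows that zero is the only limit point of a sequence $e_n\in n^{1/2}B_n$. So
$\sup_{B_n}|\delta|=o(n^{-1/2})$. In the second case, the convex functions
$J_n(N^{-1/3}\,\cdot)$ converge, locally uniformly, to a finite limit that is
homogeneous of degree three and positive away from zero. So
$\sup_{B_n}|\delta|=O(N^{-1/3})$. Both claims now follow from
Theorem~\ref{thm:attain}(d) and the scaling inequalities.

\emph{Part (d).}
The map $u\mapsto g_k(\cdot,u)$ is bounded and measurable into the separable space
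$C^\nu(\cZ)$, so it is an $L_2$ limit of simple functions. Thus $T$, as an operator
into $C^\nu(\cZ)$, is a norm limit of operators of finite rank. The set
$\mathcal C_m:=\{Th:\|h_1\|+\|h_2\|\le m\}$ is therefore compact in $C^\nu(\cZ)$.
The set in (d) is the union over $m\in\mathbb N$ of
\[
 F_m:=\{\phi:(\gamma+\phi)p'e\in\mathcal C_m\text{ for some unit vector }e\},
\]
and each $F_m$ is closed, by compactness.

Suppose that $\phi$ is interior to $F_m$. For a small $c>0$, all the functions
$\phi_j:=\phi+cj^{-\nu}\cos(jz_1)$ lie in $F_m$, with unit vectors $e_j$. Along a
subsequence, $e_j\to e$ and $(\gamma+\phi_j)p'e_j$ converges in $C^\nu$,
necessarily to $(\gamma+\phi)p'e$. Take a closed ball in $\cZ$ on which $p'e$ does
not vanish. Dividing by $p'e_j$ shows that $j^{-\nu}\cos(jz_1)\to0$ in $C^\nu$ on
this ball. That is false, as the $\nu$th derivative in $z_1$ has supremum one for
large $j$. Hence $F_m$ has empty interior. \qed

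\subsection{Proof of Proposition~\ref{prop:every}}

Take $p\equiv1$, $\Theta=[-1,1]$ and $\theta_0=0$. Let $X$ be uniform on
$[-2,2]\times[0,1]$ and independent of the shocks. Let the row shock be a sequence
$(\varsigma_j)_{j\ge0}$ of independent symmetric signs. For
$\kappa\in(1/2,2/3)$, put $\beta:=6\kappa-3\in(0,1)$ and
\[
 \E[Y\mid X=(v,z),U]=c\Bigl\{v\sum_{j\ge0}\mathrm e^{-(1-\beta)j}\cos(j\pi z)
 +\sum_{j\ge0}\mathrm e^{-j}\varsigma_j\cos(j\pi z)\Bigr\},
\]
with $c>0$ small. The first sum is the real part of $1/(1-\zeta)$ for some
$|\zeta|<1$, so it exceeds $1/2$. The law is therefore regular. The functions
$D=\gamma$ and $g_1$ are $c/4$ times the two sums, and $g_2=0$. Also
$\Delta_1=c\varsigma_0/4$, so $\Sigma>0$.

Choose an integer $m$ with $\mathrm e^m\asymp n^{1/6}$. Taking
$h_1=-\delta\sum_{j\le m}\mathrm e^{\beta j}\varsigma_j$ in \eqref{eq:J} gives
\[
 J_n(\delta)\lesssim n\delta^2\mathrm e^{2\beta m}
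 +n^2|\delta|^3\mathrm e^{-3(1-\beta)m}
 \asymp|n^\kappa\delta|^2+|n^\kappa\delta|^3.
\]
So $\rho_n(1)\gtrsim n^{-\kappa}$. Conversely, let $J_n(\delta)\le1$. Integrating
$D\delta=r-T_1h_1$ against $\cos(m\pi z)$ gives
\[
 |\delta|\mathrm e^{-(1-\beta)m}\lesssim\|r\|_3+\mathrm e^{-m}\|h_1\|
 \lesssim n^{-2/3},
\]
that is, $|\delta|\lesssim n^{-\kappa}$.

For $\kappa=1/2$, keep only the term $j=0$ in both sums. For $\kappa=2/3$, do so
in the second sum only. In both cases $\cH$ consists of the constants and
$\Sigma>0$. The function $D$ is constant in the first case and not in the second,
so Theorem~\ref{thm:rates}(a) and the scaling inequalities give the claim. \qed

\end{document}
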